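# A Short Proof of the Identification Theorem for a Class of Potential Outcomes Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Navjeevan, Pinto and Santos (2023) show that, in a broad class of instrumental variable models, a causal parameter is identified exactly when it lies in a weak closure of the range of a linear map. This paper gives a short, self-contained proof of their theorem. The argument has three ingredients: (i) a linear equation that expresses exogeneity of the instrument; (ii) a single perturbation of an interior density; and (iii) orthogonal complements in $\mathbf R^m$. It needs neither a separation theorem nor a dominating element of the identified set. It also shows that the convexity, closedness, completeness and separability hypotheses of the theorem can be dropped.

## 1 Introduction

Many causal parameters in instrumental variable models can be written as expectations of reweighted observables, as in Abadie (2003). Navjeevan, Pinto and Santos (2023), henceforth NPS, prove that such expectations and their limits account for every identified parameter in a large class. Their main result, Theorem 4.1, equates identification with membership in the closure of the range of a conditional expectation operator $\Upsilon$, under a topology determined by the model.

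The proof in NPS has several layers. They construct an element of the identified set that dominates all others, show that this set is convex, and derive a moment identity (their Lemmas 4.1, 4.2 and A.1). They then place the parameter in a locally convex space, identify the dual of that space, and apply a Hahn–Banach separation theorem. Finally, they convert the separating functional into a conditional moment restriction, and from it build two observationally equivalent distributions (their Lemma A.3).

In this paper, we prove the same theorem with much less. First, once the distribution of the data is fixed, exogeneity is a linear equation, so mixtures and perturbations inherit it without separate calculations. Second, a single step away from an interior density produces the only new distribution we need. Their Lemma 4.1 therefore disappears, together with the hypotheses that support it. Third, a weak neighborhood involves only finitely many functionals, and on these we match the parameter *exactly* by linear algebra. This replaces all of the functional analysis.

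Several ideas below come from earlier work. The model, the theorem, and the device of tilting a mixture that contains an interior density are due to NPS. Characterizing identification of a linear functional through a null space is classical; see Severini and Tripathi (2006) and Proposition 4.1 of Escanciano (2018). Goff (2024) obtains a related row space condition for instruments with finite support, and Botosaru, Loh and Muris (2026) make systematic use of restrictions that are linear in the latent distribution. Our Lemma 3.1 is a standard disintegration fact (Kallenberg, 2002, Chapter 6), and our linear algebra step is a familiar one in the theory of weak topologies (compare Rudin, 1991, Lemma 3.9). We prove both. The contribution is the shorter route, with the weaker hypotheses and exact matching that come with it.

All comparisons and numbering refer to the October 2023 version of NPS. A recent Lean development (*Formalizing fundamentals of econometrics in Lean*, 2026) treats Theorem 4.1 of a 2026 version. We have not examined that version or the formal proof.

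Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. The Appendix holds the complete proof.

## 2 The Model

Let $Y^\star\equiv(Y^\star(t_1),\ldots,Y^\star(t_d))\in\mathbf R^d$ be potential outcomes, $Z\in\mathbf Z$ an instrument, and $X$ covariates. A type $T^\star$ is a function from $\mathbf Z$ to the set of treatments $\mathbf T\equiv\{t_1,\ldots,t_d\}$. We abbreviate
$$U\equiv(Y^\star,T^\star,X),\qquad V\equiv(Y,T,Z,X).$$

**Assumption 2.1.** *(i) $(U,Z)\sim Q_0$; (ii) $T=T^\star(Z)$, $Y=Y^\star(T)$, and the observed vector $V$ has distribution $P$.*

**Assumption 2.2.** *(i) $(Y^\star,T^\star)\perp\!\!\!\perp Z\mid X$ under $Q_0$; (ii) $Q_0\ll\mu$ for a probability measure $\mu$; (iii) $dQ_0/d\mu\in\mathcal Q$, where $\mathcal Q$ is a subset of a vector space $\mathbf Q\subseteq L^1(\mu)$.*

As in NPS, distributions of $(U,Z)$ are defined on the product $\sigma$-field, $V$ is a measurable function of $(U,Z)$, and $P_{Z|X}$ is a regular conditional distribution of $Z$ given $X$. All sets and functions of these variables are taken to be measurable.

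The identified set consists of the distributions of $(U,Z)$ that agree with both the data and the model:
$$\Theta_0\equiv\Big\{Q:\ V\sim P\text{ and }(Y^\star,T^\star)\perp\!\!\!\perp Z\mid X\text{ under }Q,\ \ Q\ll\mu,\ \ \frac{dQ}{d\mu}\in\mathcal Q\Big\}.$$
For a sequence $\{\ell_j\}$ of functions of $U$, the parameter of interest is $\lambda_{Q_0}$, where
$$\lambda_Q\equiv\lim_{j\to\infty}E_Q[\ell_j(U)].\tag{1}$$
It is *identified* if $\lambda_Q=\lambda_{Q_0}$ for every $Q\in\Theta_0$. The objects $\mu$, $\mathcal Q$, $\mathbf Q$ and $\{\ell_j\}$ may depend on $P$, which is fixed throughout.

**Assumption 2.3.** *(i) Each $\ell_j$ is integrable under every $Q\in\Theta_0$; (ii) the limit in (1) exists and is finite for every $Q\in\Theta_0$; (iii) some $Q^\circ\in\Theta_0$ has a density $q^\circ\equiv dQ^\circ/d\mu$ such that, for each $h\in\mathbf Q$, we have $q^\circ+\epsilon h\in\mathcal Q$ for all sufficiently small $\epsilon>0$.*

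These conditions are implied by Assumptions 2.1, 2.2 and 4.1 of NPS. Those authors also ask that $\mu$ be separable, that $\mathbf Q$ be a Banach space, and that $\mathcal Q$ be closed and convex. They take $q^\circ$ in the norm interior of $\mathcal Q$ in $\mathbf Q$, which gives Assumption 2.3(iii).

### 2.1 Examples

Two small examples will help to interpret the theorem. Neither is used in its proof.

**Example 2.1.** Let $U$ take finitely many values, as in Imbens and Angrist (1994) with a binary outcome, a binary instrument and no covariates. Set $\mathcal Q=\mathbf Q=L^1(\mu)$ and $\ell_j=\ell$ for all $j$. Assumption 2.3 then holds automatically. ∎

**Example 2.2.** Let $d=2$, let $Z$, $X$ and $Y^\star(t_1)$ be constant, let every unit choose $t_1$, and let $Y^\star(t_2)\in\{0,1\}$. Take $Q_0=\mu$ uniform on the two resulting points, $\mathbf Q=L^1(\mu)$, $\mathcal Q=\{\mathbf 1\}$, and $\ell_j=Y^\star(t_2)$. Every assumption holds except 2.3(iii). ∎

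## 3 Identification

### 3.1 Two Key Lemmas

We start from the functionals introduced by NPS. Write $\mathcal D\equiv\bigcap_{Q\in\Theta_0}L^1(Q)$ and $\langle f,s\rangle_Q\equiv E_Q[fs]$. For $Q\in\Theta_0$ with $U$-marginal $Q_U$, define
$$\mathcal S_Q\equiv\Big\{s\in L^\infty(Q_U):\ \lim_{j\to\infty}\langle\ell_j,s\rangle_Q\text{ exists in }\mathbf R\ \text{ and }\ s\frac{dQ}{d\mu}\in\mathbf Q\Big\}.$$
This is a vector space, and it contains the constant $\mathbf 1$ by Assumption 2.3(ii). Let $\mathcal L$ be the vector space of functionals on $\mathcal D$ of the form
$$L=\sum_{i=1}^n\langle\,\cdot\,,s_i\rangle_{Q_i},\qquad n\ge1,\quad Q_i\in\Theta_0,\quad s_i\in\mathcal S_{Q_i}.\tag{2}$$
The parameter is represented by the linear functional $\Lambda(L)\equiv\lim_{j}L(\ell_j)$ on $\mathcal L$.

Next, for a function $f$ of $(U,Z)$, let $Kf$ average out the instrument:
$$Kf(U)\equiv\int f(U,z)\,P_{Z|X}(dz|X),$$
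with $Kf\equiv0$ wherever the integral does not converge absolutely. Our first lemma says that exogeneity is invariance under $K$.

**Lemma 3.1.** *Let Assumptions 2.1, 2.2 and 2.3(i)(ii) hold.*

*(i) Suppose $V\sim P$ under a distribution $Q$. Then $(Y^\star,T^\star)\perp\!\!\!\perp Z\mid X$ under $Q$ if and only if $E_Q[Kf]=E_Q[f]$ for all bounded $f$.*

*(ii) If $f\in\mathcal D$, then $Kf\in\mathcal D$ and $L(Kf)=L(f)$ for all $L\in\mathcal L$.*

Because $K$ depends only on $P$, the equation in part (i) is linear in $Q$. Our second lemma uses this to show that an identified parameter cannot change along a direction that the data do not detect.

**Lemma 3.2.** *Let Assumptions 2.1, 2.2 and 2.3 hold, and let $\lambda_{Q_0}$ be identified. If $L\in\mathcal L$ satisfies $L(1\{V\in B\})=0$ for all sets $B$, then $\Lambda(L)=0$.*

### 3.2 Main Result

For $\kappa\in L^1(P)$, the operator of NPS is
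$$\Upsilon(\kappa)\equiv\sum_{t\in\mathbf T}\int\kappa(Y^\star(t),t,z,X)\,1\{T^\star(z)=t\}\,P_{Z|X}(dz|X),$$
which is just $K$ applied to $\kappa(V)$. Since $V\sim P$ under every $Q\in\Theta_0$, we have $\kappa(V)\in\mathcal D$. Lemma 3.1(ii) therefore gives
$$L(\Upsilon(\kappa))=L(\kappa(V))\qquad\text{for all }L\in\mathcal L,\ \kappa\in L^1(P).\tag{3}$$

Let $\mathcal R$ be the set of functionals $L\mapsto L(\Upsilon(\kappa))$ on $\mathcal L$, as $\kappa$ ranges over $L^1(P)$. Let $\tau$ be the weakest topology on $\mathcal R\cup\{\Lambda\}$ under which $L'\mapsto L'(L)$ is continuous for each $L\in\mathcal L$. A neighborhood base at $\Lambda$ is thus given by the sets
$$\{L':\ |L'(L_k)-\Lambda(L_k)|<\delta\text{ for }1\le k\le m\},\qquad L_1,\ldots,L_m\in\mathcal L,\quad\delta>0.\tag{4}$$

**Theorem 3.1.** *Under Assumptions 2.1, 2.2 and 2.3, the following are equivalent:*

*(i) $\lambda_{Q_0}$ is identified.*

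*(ii) For any $L_1,\ldots,L_m\in\mathcal L$, some simple function $\kappa$ satisfies $L_k(\Upsilon(\kappa))=\Lambda(L_k)$ for $1\le k\le m$.*

*(iii) $\Lambda$ belongs to the $\tau$-closure of $\mathcal R$.*

The equivalence of (i) and (iii) is Theorem 4.1 of NPS, here under weaker hypotheses. Statement (ii) adds that any finite number of the required approximations can be made exact, by a function of the data that takes finitely many values. If $\langle\cdot,\mathbf 1\rangle_{Q_0}$ is among the $L_k$, then (3) shows that this function satisfies $E_P[\kappa(V)]=\lambda_{Q_0}$.

**Remark 3.1.** NPS also use their dominating distribution in later results on types, outcomes and efficiency. We make no claim that the hypotheses dropped here can be dropped from those results. ∎

### 3.3 Examples Revisited

**Example 2.1 (cont.)** Let $\mathbf U_0$ be the set of values $u$ with $Q_u(U=u)>0$ for some $Q_u\in\Theta_0$. If $\lambda_{Q_0}$ is identified, apply Theorem 3.1(ii) to the functionals $\langle\cdot,1\{U=u\}\rangle_{Q_u}$ for $u\in\mathbf U_0$. This yields a $\kappa$ with $\Upsilon(\kappa)=\ell$ on $\mathbf U_0$. Conversely, by (3), any such $\kappa$ gives $\lambda_Q=E_P[\kappa(V)]$ for all $Q\in\Theta_0$. Identification is thus the solvability of finitely many linear equations. ∎

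**Example 2.2 (cont.)** Here $\Theta_0=\{\mu\}$, so the parameter is identified. Let $L=\langle\cdot,2Y^\star(t_2)-1\rangle_\mu$. Every $\Upsilon(\kappa)$ is constant, so all of $\mathcal R$ vanishes at $L$, whereas $\Lambda(L)=1/2$. Statement (iii) fails, and hence Assumption 2.3(iii) cannot simply be removed. ∎

## 4 Conclusion

The identification theorem of NPS follows from the linearity of exogeneity, one perturbation, and finite-dimensional linear algebra. The only property of the restriction set $\mathcal Q$ that matters is that some density in the identified set can be moved a little in each direction of $\mathbf Q$.

# Appendix

Beyond basic properties of integrals, we use two textbook facts. Probability measures on a product $\sigma$-field coincide if they agree on rectangles. Every subspace $H\subseteq\mathbf R^m$ satisfies $(H^\perp)^\perp=H$.

## A.1 Proofs for Section 3

*Proof of Lemma 3.1.* Let $V\sim P$ under $Q$, and define a probability measure by $Q'(C)\equiv E_Q[K1_C]$. Comparing rectangles, $Q'=Q$ if and only if
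$$Q(U\in A,\,Z\in B)=E_Q\big[1\{U\in A\}\,P_{Z|X}(B|X)\big]\qquad\text{for all }A,B.$$
Since $P_{Z|X}(B|X)=Q(Z\in B|X)$, this says that $Q(Z\in B|U)=Q(Z\in B|X)$ almost surely for each $B$. That is the stated conditional independence.

By monotone convergence, $E_{Q'}[f]=E_Q[Kf]$ for all $f\ge0$. Taking positive and negative parts, $Q'=Q$ therefore implies
$$Kf\in L^1(Q)\quad\text{and}\quad E_Q[Kf]=E_Q[f]\qquad\text{for all }f\in L^1(Q).\tag{A.1}$$
Conversely, the equality in (A.1) for indicators gives $Q'=Q$. This proves (i).

For (ii), note that (A.1) holds for every $Q\in\Theta_0$, so $Kf\in\mathcal D$. If $s\in\mathcal S_Q$, then $K(sf)=sKf$ because $s$ depends only on $U$. Applying (A.1) to $sf$ gives $\langle Kf,s\rangle_Q=\langle f,s\rangle_Q$. Now sum over the terms in (2). ∎

*Proof of Lemma 3.2.* Write $L$ as in (2) and set $q_i\equiv dQ_i/d\mu$. After multiplying $L$ by a positive constant, we may assume $|s_i|\le1$ for all $i$. Consider
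$$\tilde q\ \equiv\ q^\circ+\epsilon\sum_{i=1}^n(q_i+s_iq_i-q^\circ)\ =\ (1-n\epsilon)\,q^\circ+\epsilon\sum_{i=1}^n(1+s_i)\,q_i.$$
The first sum lies in $\mathbf Q$, so by Assumption 2.3(iii) we can fix $\epsilon\in(0,1/n]$ with $\tilde q\in\mathcal Q$. The second expression shows that $\tilde q\ge0$. The measure $\tilde Q$ with $d\tilde Q/d\mu=\tilde q$ satisfies, for every $f\in\mathcal D$,
$$\int f\,d\tilde Q=(1-n\epsilon)E_{Q^\circ}[f]+\epsilon\sum_{i=1}^nE_{Q_i}[f]+\epsilon L(f).\tag{A.2}$$
We use this identity three times.

1. For $f=1\{V\in B\}$, the right side equals $P(B)$ by the hypothesis on $L$. Hence $\tilde Q$ is a probability measure under which $V\sim P$.
2. The right side is a functional in $\mathcal L$, so by Lemma 3.1(ii) it is unchanged when a bounded $f$ is replaced by $Kf$. Lemma 3.1(i) then gives conditional independence under $\tilde Q$. Hence $\tilde Q\in\Theta_0$.
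3. Take $f=\ell_j$ and let $j\to\infty$. Since $\tilde Q$, $Q^\circ$ and all the $Q_i$ lie in $\Theta_0$, identification turns (A.2) into $\lambda_{Q_0}=\lambda_{Q_0}+\epsilon\Lambda(L)$.

Thus $\Lambda(L)=0$. ∎

*Proof of Theorem 3.1.* (i)⇒(ii). Let $b\equiv(\Lambda(L_k))_{k=1}^m$, and let $H\subseteq\mathbf R^m$ be the span of the vectors $v_B\equiv(L_k(1\{V\in B\}))_{k=1}^m$ over all sets $B$. If $a\in H^\perp$, then Lemma 3.2 applies to $\sum_ka_kL_k$ and yields $\sum_ka_kb_k=0$. Hence $b\in(H^\perp)^\perp=H$, so $b$ is a finite sum $\sum_rc_rv_{B_r}$. By (3), the function $\kappa\equiv\sum_rc_r1_{B_r}$ satisfies (ii).

(ii)⇒(iii). By (ii), every set in (4) contains an element of $\mathcal R$.

(iii)⇒(i). Fix $Q\in\Theta_0$ and let $L\equiv\langle\cdot,\mathbf 1\rangle_Q-\langle\cdot,\mathbf 1\rangle_{Q_0}\in\mathcal L$. By (3), $L(\Upsilon(\kappa))=E_P[\kappa(V)]-E_P[\kappa(V)]=0$ for all $\kappa\in L^1(P)$. The $\tau$-continuous map $L'\mapsto L'(L)$ therefore vanishes on $\mathcal R$, and so on its closure. Hence $\lambda_Q-\lambda_{Q_0}=\Lambda(L)=0$. ∎
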